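# What a trans-dimensional Markov chain inherits from its within-model chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trans-dimensional Markov chain on finitely many models is known to be geometrically ergodic when every within-model kernel has an $L^2$ spectral gap. This article determines what happens when these kernels are only geometrically ergodic. The answer depends on the graph of permitted jumps. The chain converges at rate $\exp(-\gamma t^{1/2})$ if no two gapless models are adjacent, and at rate $\exp(-\gamma t^{1/3})$ otherwise. The central limit theorem holds under an $f^2\log|f|$ or an $f^2\log^2|f|$ moment, respectively. All four exponents are optimal on every graph. Any kernel without a gap can destroy geometric ergodicity, even when the only other model is sampled exactly. The optimal rate for polynomially ergodic within-model chains is also found. The upper bounds come from a decomposition theorem in which the relaxation times of adjacent models multiply.

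## 1 Introduction

Trans-dimensional MCMC algorithms, such as the reversible jump sampler of Green (1995), interleave updates of the current model's parameter with jumps between models. Qin (2023) proved that, with finitely many models, such a chain is geometrically ergodic if some power of each within-model kernel has $L^2$ norm less than one. We call a kernel with this property *gapped*. A reversible, geometrically ergodic kernel is gapped, but a non-reversible one need not be (Kontoyiannis and Meyn, 2012). Drift and minorization arguments deliver only geometric ergodicity. So what does the trans-dimensional chain inherit from within-model chains that are merely geometrically ergodic?

We show that it inherits a stretched exponential rate and a central limit theorem (CLT), in forms determined by where the gapless models sit relative to each other.

Markov chain decomposition originates with Caracciolo, Pelissetto and Sokal; see Madras and Randall (2002). Since the non-reversible version in Qin (2023), it has been placed in a general operator framework (Qin, 2025) and combined with weak Poincaré inequalities (Qin, 2025, 2026). These results start from a norm bound or a Dirichlet form inequality. For a gapless kernel there is no useful norm bound. Weak Cheeger inequalities (Andrieu et al., 2023) give access to the Dirichlet form, at a quadratic cost that suggests the exponent $1/3$. That route cannot give the exponent $1/2$; see Remark 11.

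It is also known that well-behaved dynamics can interfere. Switching between stable flows can be unstable (see Cloez and Hairer, 2015). A sum of rapidly mixing quantum generators with a common fixed point can mix slowly (Montañà-López et al., 2026). Here we find the exact extent of such interference for trans-dimensional samplers.

After an overview of the results, Section 2 fixes notation and Section 3 proves the upper bounds. Section 4 gives the examples showing optimality, and Section 5 is a short discussion. The remaining proofs are in the Supplement.

### 1.1 Rates of convergence: An overview

Let $\mathsf K$ be a finite set of at least two models. Model $k$ has a countably generated measurable space $\mathsf Z_k$ and a nonzero finite measure $\Psi_k$, with normalization $\Phi_k$. Put $\mathsf X_k=\{k\}\times \mathsf Z_k$, which we identify with $\mathsf Z_k$. The target $\Pi$ on $\mathsf X=\bigcup_k\mathsf X_k$ is proportional to $\sum_k\Psi_k$. Let $P$ be a Markov transition kernel (Mtk) with $\Pi P=\Pi$. We use two conditions.

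- **(H1)** There are constants $c_k>0$, Mtks $P_k$ with $\Phi_kP_k=\Phi_k$, and a nonnegative kernel $J$ such that, for $x\in\mathsf X_k$, we have $J(x,\mathsf X)\le 1-c_k$ and
$$P(x,\mathsf A)=c_kP_k(x,\mathsf A\cap\mathsf X_k)+J(x,\mathsf A)+[1-c_k-J(x,\mathsf X)]\mathbf 1_{\mathsf A}(x).$$
- **(H2)** The matrix $\bar P(k,k')=\int\Phi_k(\mathrm dx)P(x,\mathsf X_{k'})$ is irreducible.

These are the assumptions of Theorem 1 of Qin (2023) with the gap condition removed.

Write $k\sim k'$ if $\int\Phi_k(\mathrm dx)J(x,\mathsf X_{k'})>0$, or if this holds with $k$ and $k'$ interchanged. This defines the *model graph*, in which loops are allowed. We call $P$ a *reversible jump chain* if $J$ consists of between-model proposals accepted with the Metropolis–Hastings–Green probability. The graph then has no loops, and the $P_k$ may still be non-reversible.

For an Mtk $Q$ with stationary distribution $\omega$, we measure convergence by
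$$\Delta_Q(t)=\int\|Q^t(y,\cdot)-\omega\|_{\rm TV}^2\,\omega(\mathrm dy).$$
Let $d_k=0$ if $P_k$ is gapped and $d_k=1$ otherwise, and set
$$d=\max_{k\sim k'}\,(d_k+d_{k'})\in\{0,1,2\}.$$
Throughout, $C$ and $\gamma$ are positive finite constants whose values may change between occurrences.

**Theorem 1.** *Assume (H1) and (H2), and let every $P_k$ be geometrically ergodic.*

*(i) $\Delta_P(t)\le C\exp(-\gamma t^{1/(1+d)})$ for $t\ge1$.*

*(ii) If $\Pi[f^2\log^d(2+|f|)]<\infty$, then $m^{-1/2}\sum_{t<m}[f(X(t))-\Pi f]$ converges to a centered, possibly degenerate, normal law. The chain $(X(t))$ may start from $\Pi$ or from $\Pi$-almost any point.*

*(iii) Every connected loopless graph with labels $d_k\in\{0,1\}$, not all zero, is realized by a reversible jump chain that satisfies these assumptions and has the following two properties. First, $\Delta_P(t)\ge\exp(-Ct^{1/(1+d)})$ for large $t$. Second, the CLT fails for some $f$ with $\Pi[f^2\log^{d'}(2+|f|)]<\infty$ for all $d'\in[0,d)$.*

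The case $d=0$ is Qin's theorem. The three cases are:

| Gapless models | Worst-case rate | Moment for the CLT |
|---|---|---|
| none | $\exp(-\gamma t)$ | $f^2$ |
| some, no two adjacent | $\exp(-\gamma t^{1/2})$ | $f^2\log\lvert f\rvert$ |
| two adjacent | $\exp(-\gamma t^{1/3})$ | $f^2\log^2\lvert f\rvert$ |

Once two gapless models are adjacent, further ones do not worsen the exponent. Polynomial rates are also decided edge by edge.

**Theorem 2.** *Assume (H1) and (H2), and let $\Delta_{P_k}(t)=O(t^{-a_k})$ with $a_k\in(0,\infty)$. Then $\Delta_P(t)=O(t^{-a})$, where*
$$a=\min_{k\sim k'}\frac{a_k(1+a_{k'})}{2+a_k+a_{k'}}$$
*and the minimum is over ordered pairs. For every connected loopless graph and every choice of the $a_k$, some reversible jump chain satisfying these assumptions has $\Delta_P(t)\ge\gamma t^{-a}$ for large $t$.*

Thus an equally slow neighbor can halve a model's exponent, while a much faster one leaves it nearly intact.

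The last result shows that the gap condition is necessary kernel by kernel.

**Theorem 3.** *Let $Q$ be any geometrically ergodic Mtk that is not gapped. There is a two-model reversible jump chain satisfying (H1) and (H2), with $P_1=Q$ and $P_2(z,\cdot)\equiv\Phi_2$, that is not geometrically ergodic.*

## 2 Preliminaries

Let $Q$ be an Mtk with stationary distribution $\omega$ on a countably generated space $\mathsf Y$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\omega)$, with a subscript when the measure needs naming. Operator norms are taken on the mean-zero subspace $L_0^2(\omega)$. So $Q$ is gapped if $\|Q^t\|<1$ for some $t$. Let $\|\mu-\nu\|_{\rm TV}=\sup_{\mathsf A}|\mu(\mathsf A)-\nu(\mathsf A)|$ and $\operatorname{osc}f=\sup f-\inf f$.

Geometric ergodicity means that $\|Q^t(y,\cdot)-\omega\|_{\rm TV}\le C(y)\rho^t$ for some $\rho<1$ and $\omega$-almost every $y$. It is equivalent to exponential decay of the $\omega$-integral of this distance (Nummelin and Tuominen, 1982; see Bradley, 2005, Theorem 3.7). It is therefore equivalent to exponential decay of $\Delta_Q(t)$.

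An *error sequence* of $Q$ is a sequence of functions $g_t:\mathsf Y\to[0,1]$ of one of two kinds:

- $g_t(y)=\|Q^t(y,\cdot)-\omega\|_{\rm TV}$;
- $g_t=|Q^tf|$, where $\omega f=0$ and $\operatorname{osc}f\le1$.

In both cases the Markov property and $\omega Q=\omega$ give
$$g_{t+1}\le Qg_t,\qquad g_{t+s}(y)\le\int|Q^s(y,\cdot)-\omega|(\mathrm dy')\,g_t(y').\tag{1}$$
In particular, $\|g_t\|$ is non-increasing.

For $\theta>0$, the *relaxation time* $\tau_k(\theta)$ of model $k$ is the least integer $t\ge1$ such that
$$\|P_k^tf\|_{\Phi_k}^2\le\tfrac14\|f\|_{\Phi_k}^2+\theta t\,(\operatorname{osc}f)^2\quad\text{for all bounded }f\in L_0^2(\Phi_k).\tag{2}$$
The oscillation term is borrowed from weak Poincaré inequalities (Röckner and Wang, 2001). Inequality (2) holds if $\|P_k^t\|\le1/2$, and also if $\Delta_{P_k}(t)\le\theta t$.

## 3 Convergence Analysis

### 3.1 A one-sided Dirichlet form

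For bounded $u\ge0$, define
$$\mathcal N_Q(u)=\langle u,(u-Qu)_+\rangle.$$
Dropping the positive part gives the usual Dirichlet form, so
$$\iint\omega(\mathrm dy)Q(y,\mathrm dy')[u(y)-u(y')]^2=2\langle u,u-Qu\rangle\le2\mathcal N_Q(u).\tag{3}$$
Suppose that $Q$ translates a smooth bump $u$ of width $n$ at unit speed. The Dirichlet form is then of order $\|u\|^2/n^2$, while $\mathcal N_Q(u)$ is of order $\|u\|^2/n$, which reflects the true time scale. The next two lemmas pass between convergence and $\mathcal N_Q$ in both directions without squaring the time.

**Lemma 4.** *For bounded $u\ge0$ and $t\ge1$, $\ \|u\|\le\|Q^tu\|+\sqrt{2t\,\mathcal N_Q(u)}$.*

*Proof.* Put $w_t=(u-Q^tu)_+$. Since $u-Q^{t+1}u=(u-Qu)+Q(u-Q^tu)$, we have $w_{t+1}\le w_1+Qw_t$. Also $w_{t+1}\le u$. For $x,y\ge0$ it holds that $x^2\le(x-y)_+^2+2xy$. Hence
$$w_{t+1}^2\le(Qw_t)^2+2uw_1.$$
Integrating gives $\|w_{t+1}\|^2\le\|w_t\|^2+2\mathcal N_Q(u)$, so $\|w_t\|^2\le2t\,\mathcal N_Q(u)$. Finally, $0\le u\le Q^tu+w_t$. ∎

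**Lemma 5.** *Let $(g_t)$ be an error sequence of $Q$. For integers $t\ge0$ and $s,T\ge1$, and for $M>0$, there is $u:\mathsf Y\to[0,1]$ such that*
$$\omega(u>0)\le\frac{\|g_t\|^2}{M^2},\qquad\mathcal N_Q(u)\le\frac{\|g_t\|^2}{T},\qquad\|g_{t+s+T}\|\le2M\sqrt{\Delta_Q(s)}+2\|u\|.$$

*Proof.* Let $v_j=(T^{-1}\sum_{i=0}^{T-1}g_{t+j+i}^2)^{1/2}$ and $u=(v_0-M)_+$. Since $\|v_0\|\le\|g_t\|$, the first claim is Markov's inequality.

By (1) and Minkowski's inequality, $v_1\le Qv_0$. On $\{u>0\}$ we have $u-Qu\le v_0-Qv_0$, because $Qu\ge Qv_0-M$. Thus
$$u(u-Qu)_+\le v_0(v_0-v_1)_+\le(v_0^2-v_1^2)_+\le g_t^2/T,$$
which gives the second claim.

Using (1), Minkowski's inequality and $v_0\le M+u$, we also get
$$v_s(y)\le2M\|Q^s(y,\cdot)-\omega\|_{\rm TV}+Q^su(y)+\omega u.$$
The third claim follows, since $\|g_{t+s+T}\|\le\|v_s\|$. ∎

**Remark 6.** Averaging squared norms over a time window is a familiar device for non-reversible processes; see Eberle and Lörler (2024, 2026) and the references there. Reduction to nonnegative functions of small support is standard in spectral profile arguments (Goel et al., 2006). In Lemma 5 the average is taken pointwise, which is what gives control of $\mathcal N_Q$.

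### 3.2 Markov chain decomposition

Choose a number $\theta_k>0$ for each model, and let
$$S=\max_{k\sim k'}\tau_k(\theta_k)\,\tau_{k'}(\theta_k),\qquad r=\max_k\theta_k\tau_k(\theta_k).$$
The first maximum is over ordered pairs, and both factors are evaluated at $\theta_k$. By (H2), every model has a neighbor.

**Lemma 7.** *Assume (H1) and (H2). If $u:\mathsf X\to[0,1]$ satisfies $\Phi_k(u>0)\le1/4$ for all $k$, then*
$$\|u\|_\Pi^2\le C_0\,[S\,\mathcal N_P(u)+r],$$
*where $C_0$ depends only on $|\mathsf K|$ and $c=\min_kc_k$.*

*Proof.* Let $u_k$ be the restriction of $u$ to $\mathsf X_k$, and put
$$L_k=\|u\mathbf 1_{\mathsf X_k}\|_\Pi,\qquad N_k=\Pi(\mathsf X_k)\,\mathcal N_{P_k}(u_k),\qquad N=\mathcal N_P(u).$$

*Step 1: within a model.* Let $\theta>0$ and $t=\tau_k(\theta)$. By Cauchy–Schwarz, $(\Phi_ku_k)^2\le\|u_k\|_{\Phi_k}^2/4$. Applying (2) to $u_k-\Phi_ku_k$ then gives $\|P_k^tu_k\|_{\Phi_k}^2\le\|u_k\|_{\Phi_k}^2/2+\theta t$. By Lemma 4,
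$$(1-2^{-1/2})\|u_k\|_{\Phi_k}\le\sqrt{\theta t}+\sqrt{2t\,\mathcal N_{P_k}(u_k)}.$$
Therefore
$$L_k^2\le35\,\tau_k(\theta)(N_k+\theta).\tag{4}$$

*Step 2: a crude bound.* Jensen's inequality, (H1) and (3) give $\Pi(\mathsf X_k)\|u_k-P_ku_k\|_{\Phi_k}^2\le2N/c$. So $N_k\le L_k\sqrt{2N/c}$. Substituting into (4) and solving for $L_k$ yields, for all $k$ and $\theta>0$,
$$L_k^2\le C\,[\tau_k(\theta)^2N+\tau_k(\theta)\theta].\tag{5}$$

*Step 3: charging the jumps to the neighbors.* For $x\in\mathsf X_k$, (H1) says that
$$c_k(u_k-P_ku_k)(x)=(u-Pu)(x)+\int J(x,\mathrm dx')[u(x')-u(x)].$$
Take positive parts, multiply by $u(x)$, and integrate over $\mathsf X_k$. Only jumps that increase $u$ contribute, and
$$u(x)[u(x')-u(x)]_+\le u(x')\,|u(x')-u(x)|.$$
The measure $\int_{\mathsf X_k}\Pi(\mathrm dx)J(x,\cdot)$ is at most $\Pi$ and is carried by the neighbors of $k$. So Cauchy–Schwarz and (3) give
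$$cN_k\le N+\sqrt{2N}\Big(\sum_{k'\sim k}L_{k'}^2\Big)^{1/2}.$$
Let $m=\max_{k'\sim k}\tau_{k'}(\theta_k)$, and apply (5) to each neighbor with $\theta=\theta_k$. Then
$$N_k\le C\big(mN+\sqrt{mN\theta_k}\big)\le C(mN+\theta_k).$$
By (4), $L_k^2\le C\tau_k(\theta_k)(mN+\theta_k)\le C(SN+r)$. Sum over $k$. ∎

### 3.3 Convergence of the trans-dimensional chain

The following product law is the source of the upper bounds in Theorems 1 and 2.

**Theorem 8.** *Assume (H1) and (H2), and that $\Delta_{P_k}(t)\to0$ for all $k$. There is an integer $C_1$, not depending on the $\theta_k$, such that every error sequence of $P$ satisfies*
$$\|g_{t+C_1S}\|_\Pi^2\le\tfrac12\|g_t\|_\Pi^2+C_1r,\qquad t\ge0.$$

*Proof.* Let $p=\min_k\Pi(\mathsf X_k)$. Section A of the Supplement shows that $\Delta_P(s)\to0$. Fix $s$ with $\Delta_P(s)\le p/128$.

We may assume $\|g_t\|>0$. Apply Lemma 5 with $M=2\|g_t\|/\sqrt p$ and $T=\lceil32C_0S\rceil$. The resulting $u$ has $\Phi_k(u>0)\le1/4$ for all $k$. By Lemma 7,
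$$\|g_{t+s+T}\|^2\le8M^2\Delta_P(s)+8\|u\|^2\le\tfrac14\|g_t\|^2+\tfrac14\|g_t\|^2+8C_0r.$$
Since $S\ge1$, any integer $C_1\ge s+32C_0+1$ will do. ∎

*Proof of Theorem 1(i).* For real $n\ge1$, take every $\theta_k=e^{-n}$. The sufficient conditions after (2) give $\tau_k(e^{-n})\le Cn^{d_k}$. Hence $S\le Cn^d$ and $r\le Cne^{-n}$. Iterating Theorem 8 gives, for every error sequence,
$$\|g_t\|\le Ce^{-\gamma t/n^d}\|g_0\|+Ce^{-\gamma n},\qquad t\ge0,\ n\ge1.\tag{6}$$
Take $n=t^{1/(1+d)}$. ∎

The rate in (i) and the mixing CLT of Doukhan et al. (1994) would give a CLT under an $f^2\log^{1+d}|f|$ moment. Inequality (6) saves one logarithm, as shown in the proof of (ii) in Section B.

*Proof of the upper bound in Theorem 2.* Put $b_k=1/(1+a_k)$. Then $\tau_k(\theta)\le C\theta^{-b_k}$ for $\theta\le1$, and
$$a=\min_{k\sim k'}\frac{1-b_k}{b_k+b_{k'}}.$$
For $\varepsilon\in(0,1]$, take $\theta_k=\varepsilon^{1/(1-b_k)}$. Then $r\le C\varepsilon$ and $S\le C\varepsilon^{-1/a}$, so
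$$\Delta_P\big(t+\lceil C\varepsilon^{-1/a}\rceil\big)\le\tfrac12\Delta_P(t)+C\varepsilon.\tag{7}$$
Apply this successively with $\varepsilon=(2/3)^j$, $j=0,1,\dots$. We obtain times $t_j=O((3/2)^{j/a})$ with $\Delta_P(t_j)=O((2/3)^j)$. Monotonicity of $\Delta_P$ completes the proof. ∎

## 4 Examples

### 4.1 A toy chain

One construction gives the lower bounds in Theorems 1 and 2. Two models traverse the same corridors in opposite directions, and the jumps between them turn directed motion into diffusion. When the two speeds are equal, this is the lifted walk of Diaconis et al. (2000) with frequent reversals. Unequal speeds produce the product of two time scales.

Fix a connected loopless graph on $\mathsf K$. Let $w_i=2^{-i-1}$ for $i\ge1$. Let $n_{k,i}$ be positive multiples of 4 with $\sum_in_{k,i}w_i<\infty$. The space $\mathsf Z_k$ consists of a hub $o$ and disjoint corridors, the $i$th of which has $n_{k,i}$ sites. The measure $\Psi_k$ gives mass 1 to the hub and mass $w_i$ to each site of corridor $i$.

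From the hub, $P_k$ stays put with probability $1/2$ and enters corridor $i$ with probability $w_i$. It then visits the sites of that corridor in order, one per step, and returns to the hub. Clearly $\Phi_kP_k=\Phi_k$.

**Lemma 9.** *(a) If $n_{k,i}=4$, then $P_k$ is geometrically ergodic and gapped. (b) If $n_{k,i}=4i$, then $P_k$ is geometrically ergodic and not gapped. (c) If $n_{k,i}=4\cdot2^{\lceil b_ki\rceil}$ with $b_k=1/(1+a_k)$, then $\Delta_{P_k}(t)=O(t^{-a_k})$.*

Single out two adjacent models, called 1 and 2. Write $n_i=n_{1,i}$ and $m_i=n_{2,i}$, and suppose that $\ell_i=n_i/m_i$ is an integer. In order of visit, label the sites of corridor $i$ as
$$(i,1),(i,2),\dots,(i,n_i)\ \text{ in model 1},\qquad(i,m_i\ell_i),\dots,(i,2\ell_i),(i,\ell_i)\ \text{ in model 2}.$$
Thus $\mathsf Z_2\subset\mathsf Z_1$. Every other pair of spaces shares only the hub.

At $(k,z)$, the sampler applies $P_k$ with probability $1/2$. Otherwise it draws $k'$ uniformly from $\mathsf K$. It moves to $(k',z)$ if $k'$ is adjacent to $k$ and $z\in\mathsf Z_{k'}$, and stays put if not. Shared sites have equal masses, so this is a reversible jump chain. It satisfies (H1) and (H2) and has the prescribed graph.

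Let $\mathsf G_i\subset\mathsf X$ be the union of the $i$th corridors of models 1 and 2, and let $\zeta_i$ be the exit time from $\mathsf G_i$. Let $\mathsf A_i=\{(1,(i,j)):n_i/4<j\le3n_i/4\}$.

**Lemma 10.** *With constants depending only on $|\mathsf K|$, we have $\Pr_x(\zeta_i>t)\ge\gamma e^{-Ct/(m_in_i)}$ for all $i\ge1$, $x\in\mathsf A_i$ and $t\ge0$.*

Lemmas 9 and 10 are proved in Section C. Since $\Pi(\mathsf A_i)\ge\gamma n_iw_i$ and $\Pi(\mathsf G_i)\le n_iw_i$, testing the total variation distance on $\mathsf G_i$ gives
$$\Delta_P(t)\ge\gamma n_iw_i\big[\gamma e^{-Ct/(m_in_i)}-n_iw_i\big]_+^2\qquad\text{for all }i,t.\tag{8}$$

*Proof of Theorem 1(iii).* Take $n_{k,i}=4i^{d_k}$. Choose the edge so that $d_1+d_2=d$ and $d_1\ge d_2$. Then $m_in_i=16i^d$. In (8), take $i=\lceil Lt^{1/(1+d)}\rceil$, with $L$ so large that $Ct/(m_in_i)\le i/2$. Since $n_iw_i=o(e^{-i/2})$, the lower bound on $\Delta_P$ follows.

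For the CLT, let $x_0=(1,o)$ and
$$f=\sum_ih_i\mathbf 1_{\mathsf G_i}-\mu\mathbf 1_{\{x_0\}},\qquad h_i=[i^{1+d}\,\Pi(\mathsf G_i)]^{-1/2},$$
with $\mu$ chosen so that $\Pi f=0$. As $\log(2+h_i)=O(i)$, the stated moments are finite for $d'<d$.

We use the following criterion (Bednorz et al., 2008, Section 4). For an ergodic chain with an atom and $f\in L_0^2$, the CLT holds only if the sum of $f$ over an excursion from the atom is square integrable.

Here that sum is $\sum_ih_iV_i-\mu$, where $V_i$ is the time spent in $\mathsf G_i$ during an excursion from $x_0$. The excursion visits $\mathsf A_i$ at most $V_i$ times, and after each visit it leaves $\mathsf G_i$ within $V_i$ steps. So $V_i^2$ is at least the sum of these exit times. Kac's formula and Lemma 10 give
$$E\,V_i^2\ge\sum_{x\in\mathsf A_i}\frac{\Pi(\{x\})}{\Pi(\{x_0\})}E_x\zeta_i\ge\gamma\,i^d\,\Pi(\mathsf G_i).$$
Hence $E(\sum_ih_iV_i)^2\ge\gamma\sum_i1/i=\infty$. ∎

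*Proof of the lower bound in Theorem 2.* Use the lengths in Lemma 9(c), and let $(1,2)$ attain the minimum defining $a$. Then $a_1\le a_2$, so $\ell_i$ is an integer. For $i=\lceil(\log_2t)/(b_1+b_2)\rceil$, we have $m_in_i\ge t$ and $n_iw_i\asymp t^{-a}$. Apply (8). ∎

**Remark 11.** When $d=1$, corridor $i$ of model 1 contains $i-1$ consecutive sites from which no jump is accepted. On them, $(P+P^*)/2$ is a symmetric nearest-neighbor walk. The argument for (8) then shows that this reversible chain converges no faster than $\exp(-Ct^{1/3})$. It has the same Dirichlet form as $P$. So the Dirichlet form of $P$ alone cannot yield the exponent $1/2$.

### 4.2 A birth and death sampler for an arbitrary gapless kernel

*Proof of Theorem 3.* Let $Q$ act on $(\mathsf Y,\omega)$, and write $F(\mathsf B)=\int_{\mathsf B}\omega(\mathrm dy)Q(y,\mathsf B^c)$.

*Step 1: small sets with little outflow.* We claim that for each $\eta\in(0,1)$ there is a set $\mathsf B$ with $0<\omega(\mathsf B)\le\eta$ and $F(\mathsf B)\le\eta\,\omega(\mathsf B)$.

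Choose $s$ with $\Delta_Q(s)\le\eta/64$, and $T\ge128/\eta^2$. Since $\|Q^{s+T}\|=1$, there is a nonzero $f\in L_0^2(\omega)$ with $\operatorname{osc}f\le1$ and $\|Q^{s+T}f\|\ge\|f\|/2$. Apply Lemma 5 to $g_t=|Q^tf|$, with $t=0$ and $M=\|f\|/\sqrt\eta$. This gives $u$ such that
$$\omega(u>0)\le\eta,\qquad\|u\|\ge\|f\|/8,\qquad\mathcal N_Q(u)\le\eta^2\|u\|^2/2.$$
As in the proof of Cheeger's inequality (Lawler and Sokal, 1988), stationarity, Cauchy–Schwarz and (3) give
$$\int_0^\infty F(\{u^2>\lambda\})\,\mathrm d\lambda=\frac12\iint\omega(\mathrm dy)Q(y,\mathrm dy')\,|u(y)^2-u(y')^2|\le\|u\|\sqrt{2\mathcal N_Q(u)}.$$
The right side is at most $\eta\|u\|^2=\eta\int_0^\infty\omega(u^2>\lambda)\,\mathrm d\lambda$. So some level set of $u^2$ proves the claim.

Now choose sets $\mathsf B_1,\mathsf B_2,\dots$ of positive measure in turn, so that
$$F(\mathsf B_i)\le\frac{\omega(\mathsf B_i)}{4i^2},\qquad\omega(\mathsf B_j)\le2^{-j}\,\frac{\omega(\mathsf B_i)}{4i^2}\quad\text{for }i<j.$$
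The sets $\mathsf A_i=\mathsf B_i\setminus\bigcup_{j>i}\mathsf B_j$ are disjoint and have positive measure. They satisfy
$$F(\mathsf A_i)\le F(\mathsf B_i)+\omega(\mathsf B_i\setminus\mathsf A_i)\le\omega(\mathsf A_i)/i^2.$$

*Step 2: the sampler.* Let $\mathsf Z_1=\mathsf Y$ with $\Psi_1=\omega$, and $\mathsf Z_2=\{1,2,\dots\}$ with $\Psi_2(\{i\})=\omega(\mathsf A_i)/i$. With probability $1/2$, make the within-model move. Otherwise attempt a jump:

- *Birth.* From $(2,i)$, draw $y\sim\omega(\cdot\mid\mathsf A_i)$ and move to $(1,y)$.
- *Death.* From $(1,y)$ with $y\in\mathsf A_i$, move to $(2,i)$ with probability $1/i$. If $y$ lies in no $\mathsf A_i$, stay put.

The acceptance probabilities 1 and $1/i$ are Green's, and (H1) and (H2) hold.

*Step 3: slow convergence.* Let $\mathsf G_i=\{(2,i)\}\cup(\{1\}\times\mathsf A_i)$. A $Q$-chain started from $\omega(\cdot\mid\mathsf A_i)$ leaves $\mathsf A_i$ within $2i$ steps with probability at most $2iF(\mathsf A_i)/\omega(\mathsf A_i)\le2/i$.

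While the sampler is in $\mathsf A_i$, its move types can be drawn independently of this $Q$-chain, and a death has probability $1/(2i)$ at each step. The probability that the first death comes at a step in $(i,2i]$ tends to $e^{-1/2}-e^{-1}>0.23$.

So for large $i$, with probability at least $1/10$, the sampler started at $(2,i)$ makes a birth and returns after more than $i$ steps without leaving $\mathsf G_i$. By the strong Markov property, $P^{pi}((2,i),\mathsf G_i)\ge10^{-p}$ for all integers $p\ge1$.

Let $p_i$ be the largest integer with $10^{-p_i}\ge2\Pi(\mathsf G_i)$. Then $p_i\to\infty$. Since $\Pi(\{(2,i)\})=\Pi(\mathsf G_i)/(i+1)$,
$$\Delta_P(p_ii)\ge\frac{\Pi(\mathsf G_i)^3}{i+1}\ge\frac{10^{-3p_i}}{20^3(i+1)}.$$
Thus $(p_ii)^{-1}\log\Delta_P(p_ii)\to0$, and $P$ is not geometrically ergodic. ∎

## 5 Discussion

Geometric ergodicity is often verified in order to justify Monte Carlo standard errors. Theorem 1 shows that checking it one model at a time still serves this purpose, whatever the within-model algorithms are. The CLT holds for every $f$ with $2+\varepsilon$ moments. Part (i) also gives polynomial ergodicity of every order with an integrable prefactor, which is the type of mixing assumption used for batch means by Vats et al. (2019).

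The constant in Theorem 8 depends on the time $s$ at which $\Delta_P$ first becomes small. Our results therefore identify rates and do not supply numerical burn-in times. The chains in Section 4 are designed to be extremal, and we do not know whether a sampler in routine use attains the exponent $1/2$ or $1/3$.

## Supplement: Minor Results and Technical Proofs

### A Ergodicity of the trans-dimensional chain

We show that $\Delta_P(t)\to0$ under the assumptions of Theorem 8.

Let $\mathsf X'$ be the set of $(k,z)$ such that $\|P_k^t(z,\cdot)-\Phi_k\|_{\rm TV}\to0$. This distance is monotone in $t$, so $\Pi(\mathsf X')=1$. Since $P^t\ge c_k^tP_k^t$ on $\mathsf X_k$, for $x\in\mathsf X'\cap\mathsf X_k$ we have
$$\mathsf B\subset\mathsf X_k,\ \Pi(\mathsf B)>0\quad\Longrightarrow\quad P^t(x,\mathsf B)>0\text{ for all large }t.\tag{9}$$

Fix $\mathsf A$ with $\Pi(\mathsf A)>0$. Say that model $k$ *reaches* $\mathsf A$ if $\mathsf A$ is accessible from every point of $\mathsf X'\cap\mathsf X_k$. By (9), some model reaches $\mathsf A$. Suppose that $k'$ does and that $\bar P(k,k')>0$. Then $\mathsf A$ is accessible from a subset of $\mathsf X_k$ of positive measure, so $k$ reaches $\mathsf A$ by (9). By (H2), every model reaches $\mathsf A$.

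The set $\{x:P^t(x,\mathsf X')=1\text{ for all }t\ge0\}$ is absorbing and has full measure. The chain restricted to it is $\Pi$-irreducible, and it is aperiodic by (9). Such a chain converges in total variation from almost every point (Roberts and Rosenthal, 2004, Theorem 4). Bounded convergence gives $\Delta_P(t)\to0$. ∎

### B Proof of Theorem 1(ii)

It suffices to treat the stationary chain. Indeed, by Section A, the law of the shifted path started from almost any point converges in total variation to the stationary law.

For a stationary ergodic chain, the CLT holds for $h\in L_0^2(\Pi)$ whenever $\sum_t\|P^th\|<\infty$ (Gordin and Lifšic, 1978). The limiting variance is then the limit of the variances of the normalized sums. If $d=0$, letting $n\to\infty$ in (6) gives $\|P^t\|\le Ce^{-\gamma t}$, and we are done. So let $d\ge1$.

For $h\in L_0^2(\Pi)$ with $\|h\|_\infty\le1$, (6) gives $\|P^th\|\le\lambda\|h\|+\eta$, where $\lambda=Ce^{-\gamma t/n^d}$ and $\eta=Ce^{-\gamma n}$. The function $P^{*t}h$ also has mean zero and is bounded by 1. Hence
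$$\|P^{*t}h\|^2=\langle h,P^tP^{*t}h\rangle\le\lambda\|h\|^2+\eta.$$
So $P^*$ obeys a bound of the same form as $P$. Use these bounds with parameter $n$ for $t\le n^{1+d}$, and with parameter $t^{1/(1+d)}$ for larger $t$. For some $\gamma_0\in(0,1]$, all bounded $h\in L_0^2(\Pi)$ and all $n\ge1$, this gives
$$\sum_{t\ge0}\big(\|P^th\|+\|P^{*t}h\|\big)\le Cn^d\|h\|+Ce^{-\gamma_0n}\|h\|_\infty.\tag{10}$$

Let $\mathsf E_0=\{|f|\le e\}$ and $\mathsf E_i=\{2^{i-1}<\log|f|\le2^i\}$ for $i\ge1$. Put
$$h_i=f\mathbf 1_{\mathsf E_i}-\Pi(f\mathbf 1_{\mathsf E_i}),\qquad x_i=2^{di/2}\|h_i\|+e^{-2^i}.$$
Then $f-\Pi f=\sum_ih_i$ in $L^2$, and the moment assumption gives $\sum_ix_i^2<\infty$.

With $h=h_i$ and $n=2^{i+1}/\gamma_0$, the right side of (10) is at most $C2^{di/2}x_i$. Also $\|h_j\|\le2^{-dj/2}x_j$. In each inner product below, let $P^t$ or its adjoint act on the function with the smaller index. This gives
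$$\sum_{t\ge0}|\langle h_i,P^th_j\rangle|\le C\,2^{-d|i-j|/2}x_ix_j.$$
Hence, for any set $I$ of indices and $h_I=\sum_{i\in I}h_i$,
$$\sup_m\frac1m\operatorname{Var}\sum_{t<m}h_I(X(t))\le2\sum_{t\ge0}|\langle h_I,P^th_I\rangle|\le C\sum_{i\in I}x_i^2.\tag{11}$$

By (10), each partial sum $h_0+\dots+h_j$ satisfies a CLT, with standard deviation $\sigma_j$, say. By (11), the sequence $(\sigma_j)$ is Cauchy. Also by (11), the normalized sums of $\sum_{i>j}h_i$ tend to zero in $L^2$ as $j\to\infty$, uniformly in $m$. The CLT for $f$ follows from Theorem 3.2 of Billingsley (1999). ∎

### C Proofs of Lemmas 9 and 10

*Proof of Lemma 9.* Let $g_t(z)=\|P_k^t(z,\cdot)-\Phi_k\|_{\rm TV}$. The chain is irreducible, aperiodic and positive recurrent, so $\Delta_{P_k}(t)\to0$.

(a) We have $P_k^4(z,\{o\})\ge2^{-4}$ for all $z$, so $\sup_zg_t(z)$ decays geometrically. For $f\in L_0^2(\Phi_k)$, Cauchy–Schwarz gives $(P_k^tf)^2\le2g_t\,(P_k^tf^2+\Phi_kf^2)$. Hence $\|P_k^t\|^2\le4\sup_zg_t(z)\to0$.

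(b) The return time to the hub has an exponential moment, which implies geometric ergodicity (Meyn and Tweedie, 2009, Theorem 15.0.1). Given $t$, take two sites $z,z'$ that lie beyond the first $t$ sites of one corridor. Then $f=\mathbf 1_{\{z\}}-\mathbf 1_{\{z'\}}$ has mean zero and $\|P_k^tf\|=\|f\|$.

(c) Let $\mathsf B_j$ be the union of the corridors longer than $j$. Summing a geometric series gives $\Phi_k(\mathsf B_j)=O(j^{-a_k})$. From outside $\mathsf B_j$, the chain reaches the hub at a deterministic time that is at most $j$. So $g_{t+j}\le g_t(o)+\mathbf 1_{\mathsf B_j}$. By (1),
$$g_{t+j+s}\le2g_t(o)g_s+P_k^s\mathbf 1_{\mathsf B_j}+\Phi_k(\mathsf B_j).$$
Since $g_t(o)^2\le\Delta_{P_k}(t)/\Phi_k(\{o\})$, a sufficiently large fixed $s$ gives
$$\Delta_{P_k}(t+j+s)\le\tfrac12\Delta_{P_k}(t)+Cj^{-a_k}.$$
This is recursion (7) with exponent $a_k$, and it is solved in the same way. ∎

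*Proof of Lemma 10.* Drop the index $i$. Extend the two corridors to $\mathbb Z$ in model 1 and to $\ell\mathbb Z$ in model 2. This does not change the chain before it leaves $\{1,\dots,n\}$. Call a step $b\ell\to b\ell+1$ in model 1 an *ascent*, and a step $b\ell\to(b-1)\ell$ in model 2 a *descent*.

At a multiple of $\ell$, the chain switches model with probability $1/(2|\mathsf K|)$ and leaves the site with probability $1/2$. So, having arrived in either model, it departs in the other with a probability $\rho\in(0,1)$ that depends only on $|\mathsf K|$.

For the starting site $j$, put $B_0=\lceil j/\ell\rceil-1\in[m/4,\,3m/4-1]$. For $p\ge1$, let $B_p\ell$ be the site from which the $p$th ascent starts. Then $B_p-B_{p-1}=1-D_p$, where $D_p$ counts the intervening descents. The $D_p$ are independent and identically distributed. Each is zero with probability $1-\rho$, and is otherwise geometric on $\{1,2,\dots\}$ with mean $1/\rho$. Thus $(B_p)$ is a centered random walk with finite positive variance, and it stands still with probability $\rho^2$.

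Between ascents $p-1$ and $p$, the chain stays in $[\min(B_{p-1},B_p)\ell,\,(B_{p-1}+1)\ell]$. Successive ascents are at least $\ell$ steps apart. Therefore $\zeta>t$ on the event
$$\mathcal E=\big\{|B_p-B_0|<m/4\ \text{ for all }p\le\lceil t/\ell\rceil+1\big\}.$$

Consider a block of $m^2$ steps of the walk. With probability at least some $\gamma_1\in(0,1)$, the walk moves less than $m/8$ throughout the block and ends with a nonpositive displacement. The same holds for a nonnegative displacement. The constant $\gamma_1$ can be chosen independent of $m$: use Donsker's theorem for large $m$, and standing still for the finitely many others.

In each block, require the displacement to point towards $B_0$. The walk then ends every block within $m/8$ of $B_0$, and it stays at distance less than $m/4$ throughout. Hence
$$\Pr(\mathcal E)\ge\gamma_1^{\,t/(\ell m^2)+2}.$$
Since $\ell m^2=mn$, the lemma follows. ∎
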